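\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{sproof}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpsi}{\bar\psi}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Oracle Complexity of Pareto Set Learning\\
with Classical and Smooth Tchebycheff Scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

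\begin{document}
\maketitle

\begin{abstract}
Pareto set learning seeks a map from trade-off preferences to solutions. When the objectives are non-convex, global optimality is out of reach, but two necessary conditions can still be checked: each output is stationary for its own preference, and no other output is better for that preference. We determine how many value-and-gradient queries these conditions require, up to constants that depend only on the number $m$ of objectives. For Tchebycheff scalarization with smoothing parameter $\mu\in[0,1]$, serving all preferences to accuracy $\eps$ takes
\[
\Theta\big(\eps^{-(m+1)}(\mu+\eps^2)^{-(m-1)/2}\big)
\]
queries. The optimal exponent is thus $2m$ for the classical scalarization and $m+1$ for the smooth one. Serving a coarser lattice of $N$ preferences takes $\Theta(N\eps^{-2})$ queries, so in the worst case no form of sharing across preferences saves more than a constant factor. The lower bounds hold for all randomized algorithms. Without smoothing, they hold even if the stationary outputs are only required not to dominate one another. A deterministic archive method attains the bounds.
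\end{abstract}

\section{Introduction}

A multi-objective problem usually has a continuum of optimal trade-offs, and a user often wants to inspect them before choosing one. Decomposition methods therefore keep one solution for each preference in a lattice \citep{zhang2007}, and Pareto set learning trains a model that returns a solution for any preference \citep{navon2021,lin2022}. Both rest on the expectation that nearby preferences pose similar problems and can share work.

\citet{lin2024} proposed smooth Tchebycheff (STCH) scalarization for these tasks. In their experiments it learns better Pareto set models than classical Tchebycheff (TCH) scalarization. Their convergence guarantees, however, concern one preference at a time. This leaves the main questions about the whole set open. How many gradients does a Pareto set cost when the objectives are non-convex? How much can be shared across preferences? Does smoothing change the answer?

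Solving each preference separately does not produce a front. The runs may stop in basins of different depth, so that some outputs dominate others. Practical methods repair this by passing a good solution to the preferences it improves and resuming the descent there. Each repair can trigger further repairs. We show that the worst-case cost of this process is intrinsic to the problem, and we determine it. Our contributions are as follows (see Table~\ref{tab}).

\begin{itemize}
\item We give matching upper and lower bounds for computing a stationary and self-consistent Pareto set model. They cover every $m\ge2$, every $\mu\in[0,1]$, and preference lattices of every sufficiently fine resolution, including the full simplex. There is no logarithmic gap.
\item We prove a direct-sum theorem. Although all preferences share the same smooth objectives, each distinguishable preference costs $\Theta(\eps^{-2})$ queries, as much as a full single-objective run.
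\item We show that smoothing lowers the optimal exponent for the full simplex from $2m$ to $m+1$.
\item We show that for TCH the lower bound already follows from mutual non-dominance, and that stationarity alone is polynomially cheaper.
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case cost for smooth non-convex objectives, with $m$ fixed. The second row counts iterations and uses a different stopping criterion.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
Task & Cost & Source\\
\midrule
One objective & $\Theta(\eps^{-2})$ & \citet{carmon2020}\\
Non-dominated list, no preference coverage & upper bound with exponent $2m$ & \citet{custodio2021}\\
\midrule
Lattice of $N$ preferences, TCH or STCH & $\Theta(N\eps^{-2})$ until saturation & Theorem~\ref{thm:main}\\
All preferences, TCH & $\Theta(\eps^{-2m})$ & Corollary~\ref{cor:all}\\
All preferences, STCH with fixed $\mu$ & $\Theta(\eps^{-(m+1)})$ & Corollary~\ref{cor:all}\\
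\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Related Work}

We minimize $f=(f_1,\dots,f_m):\R^n\to\R^m$ from the initial point $x_0=0$. A point $x$ \emph{dominates} $x'$ if $f(x)\le f(x')$ componentwise and $f(x)\ne f(x')$. It \emph{strictly dominates} $x'$ if every inequality is strict. We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the componentwise product. The objectives are shifted so that the ideal point is the origin.

\begin{assumption}[Problem Class]\label{ass}
Each $f_i$ is nonnegative and has a $1$-Lipschitz gradient. Moreover, $f_i\le1$ for every $i$ on the set
$X_0=\bigcup_{l=1}^m\{x:f_l(x)\le f_l(x_0)\}$.
\end{assumption}

Other bounds on the smoothness and the range reduce to these by scaling. The set $X_0$ is the usual one in the analysis of front methods \citep{lapucci2024}.

\paragraph{Scalarization} Let $\smax_\mu(y)=\mu\log\sum_ie^{y_i/\mu}$ for $\mu>0$, and let $\smax_0(y)=\max_iy_i$. For a preference $\lambda$ in the simplex $\Delta^{m-1}$, put
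\[
g(x|\lambda)=\smax_\mu\big(\lambda\circ f(x)\big).
\]
This is TCH scalarization for $\mu=0$ \citep{bowman1976} and STCH scalarization for $\mu>0$ \citep{lin2024}. We consider the simplex lattices $\Lambda_H=\Delta^{m-1}\cap H^{-1}\mathbb{Z}^m$, which have $\Theta(H^{m-1})$ points \citep{das1998}. We also set $\Lambda_\infty=\Delta^{m-1}$.

\paragraph{Stationarity} To treat all $\mu$ together we use the prox-linear step \citep{drusvyatskiy2019},
\begin{equation}\label{eq:step}
d(x|\lambda)=\argmin_{d\in\R^n}\ \smax_\mu\big(\lambda\circ(f(x)+\nabla f(x)d)\big)+\tfrac12\|d\|^2,
\end{equation}
where $\nabla f$ is the Jacobian. We call $x$ \emph{$\eps$-stationary for $\lambda$} if $\|d(x|\lambda)\|\le\eps$. The optimality condition for $d=d(x|\lambda)$ is
\begin{equation}\label{eq:kkt}
d=-\sum_ip_i\lambda_i\nabla f_i(x),\qquad
p\in\partial\smax_\mu\big(\lambda\circ(f(x)+\nabla f(x)d)\big)\subseteq\Delta^{m-1}.
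\end{equation}
For fixed $\mu>0$ this criterion is equivalent to a small gradient, since $\|d\|\le\|\nabla g(x|\lambda)\|\le(1+2/\mu)\|d\|$ on $X_0$ (Lemma~\ref{lem:descent}).

\paragraph{Pareto Set Models} The ideal model of \citet{lin2024} maps $\lambda$ to a global minimizer of $g(\cdot|\lambda)$. We keep two consequences of that definition.

\begin{definition}[$\eps$-Model]\label{def:model}
An \emph{$\eps$-model} on $\Lambda\subseteq\Delta^{m-1}$ is a map $\lambda\mapsto x(\lambda)$ such that, for all $\lambda,\lambda'\in\Lambda$,
\begin{itemize}
\item[(S)] \emph{stationarity:} $x(\lambda)$ is $\eps$-stationary for $\lambda$;
\item[(C)] \emph{consistency:} $g(x(\lambda)|\lambda)\le g(x(\lambda')|\lambda)+\eps^2$.
\end{itemize}
\end{definition}

Any map whose outputs are globally optimal to within $\eps^2/2$ is an $\eps$-model, by Lemma~\ref{lem:descent}. If (C) fails, a user who asks for $\lambda$ would have been better served by reporting a different preference. The replacement step of MOEA/D \citep{zhang2007} removes such violations between neighboring preferences.

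\begin{definition}[Oracle Complexity]
A query at $x$ returns $f(x)$ and $\nabla f(x)$. Let $Q(H,\eps,\mu)$ be the least $Q$ for which some randomized algorithm, using at most $Q$ queries, returns an $\eps$-model on $\Lambda_H$ with probability at least $2/3$ on every instance of Assumption~\ref{ass}, in every dimension $n$. The outputs need not have been queried, and evaluating the returned map uses no further queries.
\end{definition}

\paragraph{Single Solutions} One approximately Pareto stationary point can be found in $O(\eps^{-2})$ iterations \citep{fliege2019}. This order is optimal already for one objective \citep{carmon2020}. Our hard instance uses the gated chains of the latter paper as a component, together with the standard idea of hiding a chain at random \citep{woodworth2016}.

\paragraph{Front Methods} The closest earlier results concern algorithms that maintain a non-dominated list. \citet{custodio2021} use the growth of hypervolume to obtain a bound with exponent $2m$ for direct multisearch. \citet{lapucci2024} prove that front descent drives all points of its list to stationarity, and give a worst-case iteration bound. These results do not require a solution for every preference. We know of no earlier lower bound for non-dominated non-convex fronts that goes beyond the cost of one point.

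\paragraph{Solution Paths} \citet{giesen2012} bound the number of solutions needed along a one-parameter convex family. \citet{dong2025} show that a strongly convex family with a regular solution path can be learned much faster than by discretization. \citet{pan2026} study the trade-off between stored solutions and online work. In a convex family, minimizers are automatically consistent, so the difficulty studied here does not arise.

\section{The Complexity of Pareto Set Learning}

\subsection{Main Result}

Define the saturation resolution
\[
H_\eps=\frac1{\eps\sqrt{\mu+\eps^2}}.
\]

\begin{theorem}[Tight Complexity]\label{thm:main}
For every $m\ge2$ there are positive constants $c,C,\eps_0,H_0$, depending only on $m$, such that for all $\mu\in[0,1]$, $0<\eps\le\eps_0$ and $H_0\le H\le\infty$,
\[
c\,\eps^{-2}\min\{H,H_\eps\}^{m-1}\ \le\ Q(H,\eps,\mu)\ \le\ C\,\eps^{-2}\min\{H,H_\eps\}^{m-1}.
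\]
\end{theorem}

For $H\le H_\eps$ the cost is $\Theta(\eps^{-2})$ per lattice point. Refining the lattice beyond $H_\eps$ costs only a constant factor more. Taking $H=\infty$ gives the following.

\begin{corollary}[All Preferences]\label{cor:all}
An $\eps$-model on the whole simplex costs $\Theta(\eps^{-2m})$ queries for TCH scalarization. It costs $\Theta(\eps^{-(m+1)}\mu^{-(m-1)/2})$ queries for STCH scalarization with $\eps^2\le\mu\le1$.
\end{corollary}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\subsection{An Optimal Algorithm}

Algorithm~\ref{alg} stores each queried point with its value and Jacobian. For an archive $A$, let $x_A(\lambda)$ minimize $g(\cdot|\lambda)$ over $A$. Ties are broken by the smallest $\sum_if_i$, and then by age. The loop condition involves only stored data.

\begin{algorithm}[h]
\caption{Archive Descent}\label{alg}
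\begin{algorithmic}[1]
\STATE \textbf{Input:} preference set $\Lambda$, accuracy $\eps$
\STATE Query $x_0$ and set $A=\{x_0\}$
\WHILE{some $\lambda\in\Lambda$ has $\|d(x_A(\lambda)|\lambda)\|>\eps$}
\STATE Query $x_A(\lambda)+d(x_A(\lambda)|\lambda)$ and add it to $A$
\ENDWHILE
\STATE \textbf{Output:} the map $\lambda\mapsto x_A(\lambda)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\mu\in[0,1]$, $0<\eps\le1$ and $\Lambda\subseteq\Delta^{m-1}$. Whichever preferences are chosen in the loop, Algorithm~\ref{alg} stops after at most
\[
\eps^{-2}\min\big\{2|\Lambda|,\ 8(16H_\eps)^{m-1}\big\}
\]
iterations. Its output satisfies (S), satisfies (C) with zero tolerance, and is mutually non-dominated.
\end{theorem}

\begin{sproof}
Each iteration lowers $U(\lambda)=\min_{x\in A}g(x|\lambda)$ by $\eps^2/2$ at one preference, which gives the first bound. The integral of $U$ is too weak a potential for the second bound, because near a kink of $U$ the improvement may be confined to a thin sliver. We integrate a sup-convolution of $U$ instead. Every iteration lowers it by $\eps^2/8$ on a full ball of radius $1/(8H_\eps)$. This is a functional version of the parallel-body idea in convex approximation \citep{dudley1974}. See Appendix~\ref{app:upper}.
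\end{sproof}

\subsection{The Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
Under the conditions of Theorem~\ref{thm:main}, every randomized algorithm that returns an $\eps$-model on $\Lambda_H$ with probability at least $2/3$ needs at least $c\,\eps^{-2}\min\{H,H_\eps\}^{m-1}$ queries on some instance.
\end{theorem}

The obstacle is that the objectives are smooth and their range is bounded. Preferences at distance $h$ can only be assigned private descents of depth about $\rho^2=h^2/(\mu+h)$, which take $\rho^2/\eps^2$ steps. A deeper descent would also help the neighbors. To charge every preference $\eps^{-2}$ steps, an instance must force the whole collection of private descents to be repeated $\rho^{-2}$ times. It must also prevent the algorithm from assembling a model out of stationary points that it found earlier.

\begin{sproof}
Choose $N\asymp h^{1-m}$ separated preferences, each with its own cell. The stationary points of our instance lie on $J\asymp\rho^{-2}$ thin sheets, followed by one final sheet. Consecutive sheets are a constant multiple of $\rho^2$ apart in objective value.

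Condition (C) forces neighboring preferences onto the same sheet, so all tested preferences use one sheet. Every sheet except the final one has a hole: a randomly chosen cell in which it has no stationary point. Hence an $\eps$-model must use the final sheet.

Each sheet is protected by a secret key, which is found only in the hole of the preceding sheet. A cell cannot be told apart from the hole until $\Omega(T)$ steps of its private chain have been traversed, where $T\asymp\rho^2/\eps^2$. Passing one sheet thus takes about $NT$ queries, and $JNT\asymp N\eps^{-2}$.

The main work is to exclude stationary points between the sheets, since these would let a model pass from one sheet to another. We do so by making every force on a hidden variable point towards its key, so that such forces cannot cancel. The full proof is in Appendices~\ref{app:instance}--\ref{app:info}.
\end{sproof}

\subsection{The Price of Non-Dominance}

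With little or no smoothing, (C) can be replaced by the weakest requirement usually placed on a front.

\begin{theorem}[Non-Dominated Fronts]\label{thm:nd}
Suppose in addition that $\mu\le\max\{1/H,\eps^2\}$. Then Theorem~\ref{thm:lower} remains true if (C) is replaced by the condition that no output strictly dominates another.
\end{theorem}

Algorithm~\ref{alg} meets this condition, so the bound is again tight. If the outputs need not be comparable at all, an ordinary warm-started sweep is cheaper.

\begin{proposition}[Stationarity Alone]\label{prop:sweep}
For finite $H$, a map on $\Lambda_H$ satisfying (S) can be computed with at most $1+4\eps^{-2}\binom{H+m-2}{m-2}$ queries.
\end{proposition}

For two objectives and $H_0\le H\le\eps^{-2}$, stationary points for all $H+1$ TCH preferences therefore cost $O(\eps^{-2})$ queries in total. Requiring that they not dominate one another raises the cost to $\Theta(H\eps^{-2})$. The proofs are in Appendices~\ref{app:sweep} and~\ref{app:info}.

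\section{Remarks on Smoothing and Optimality}

\paragraph{What Smoothing Buys} On a lattice with $H\le1/\eps$, the complexity has the same order for every $\mu$. Smoothing helps by reducing the number of preferences that have to be distinguished: the saturation resolution falls from $\eps^{-2}$ to about $\eps^{-1}$. Different values of $\mu$ define different scalarizations, so Corollary~\ref{cor:all} compares two tasks. It quantifies what is saved by accepting the STCH trade-off in place of the exact TCH one.

\paragraph{Scope of the Lower Bound} The bound places no restriction on how the model is represented or trained. It applies to hypernetworks, population methods and continuation schemes, provided that they see the objectives only through values and gradients. It does not show that the bounds for front methods cited above are tight, because those methods need not cover every preference.

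\paragraph{Local and Global Guarantees} An $\eps$-model need not be close to the global Pareto set. The lower bound also applies to globally accurate models, since they are $\eps$-models. The upper bound certifies only (S) and (C).

\section{Conclusion, Limitation, and Future Work}

\paragraph{Conclusion} We have determined the first-order complexity of a stationary and consistent Pareto set model for non-convex objectives. Each distinguishable preference costs as much as a full single-objective run, and the smoothing parameter determines how many preferences are distinguishable.

\paragraph{Limitation} The results concern exact gradients, unconstrained problems and high dimension. The constants are not optimized in $m$. We count queries only, so the bounds exclude storage and the search for a violated preference in Algorithm~\ref{alg}. We report no experiments. We leave open the stochastic setting, and the complexity for fixed $\mu>0$ when (C) is weakened to non-dominance.

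\appendix
\section{Detailed Proofs}

We use the following facts throughout. The function $\smax_\mu$ is convex and nondecreasing in each coordinate, and $\smax_\mu(y+s\one)=\smax_\mu(y)+s$. In particular, it is $1$-Lipschitz for $\|\cdot\|_\infty$. For $\mu>0$ its second derivative in a direction $e$ is at most $\|e\|_\infty^2/\mu$. Finally, $g\ge\mu\log m$ everywhere, and $g(x_0|\lambda)\le\mu\log m+1$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Descent]\label{lem:descent}
Let $d=d(x|\lambda)$.
\begin{enumerate}
\item[(a)] $g(x+d|\lambda)\le g(x|\lambda)-\|d\|^2/2$.
\item[(b)] If $g(x|\lambda)<g(x_0|\lambda)$, then $x\in X_0$.
\item[(c)] If $\mu>0$, then $\|d\|\le\|\nabla g(x|\lambda)\|$. If also $x\in X_0$, then $\|\nabla g(x|\lambda)\|\le(1+2/\mu)\|d\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(d)$ be the first term in \eqref{eq:step}. Smoothness and $\lambda_i\le1$ give $g(x+d|\lambda)\le G(d)+\|d\|^2/2$. The right side is $1$-strongly convex, is minimized at $d$, and equals $g(x|\lambda)$ at zero. This proves (a).

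If $x\notin X_0$, then $f(x)>f(x_0)$ componentwise, which proves (b).

For (c), we have $\nabla G(d)=-d$ and $\nabla G(0)=\nabla g(x|\lambda)$. Monotonicity of $\nabla G$ gives the first inequality. On $X_0$ we have $\|\nabla f_i\|^2\le2f_i\le2$. Hence $\nabla G$ is $(2/\mu)$-Lipschitz, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The properties of the output follow from the stopping rule and the definition of $x_A$, including its tie-breaking rule. It remains to count iterations.

Let $U(\lambda)=\min_{x\in A}g(x|\lambda)$. This function never increases, and its total decrease at any preference is at most $1$. An iteration at $\lambda_0$ adds a point $x^+$ with $g(x^+|\lambda_0)\le U(\lambda_0)-\eps^2/2$. This proves the bound $2|\Lambda|\eps^{-2}$. It also shows that $x^+\in X_0$, so $f(x^+)\in[0,1]^m$.

Put $\nu=\mu+\eps^2$. We claim that there is $v\in\one^\perp$ with $\|v\|\le1$ such that, for all $\lambda=\lambda_0+s\in\Delta^{m-1}$,
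\begin{equation}\label{eq:semi}
g(x^+|\lambda)\le g(x^+|\lambda_0)+\langle v,s\rangle+\frac{2\|s\|^2}{\nu}+\frac{\eps^2}4 .
\end{equation}
If $\mu\ge\eps^2$, use Taylor's theorem in $\lambda$. The gradient has the form $p\circ f(x^+)$ with $p\in\Delta^{m-1}$, and we let $v$ be its projection on $\one^\perp$. The remainder is at most $\|s\|^2/(2\mu)\le\|s\|^2/\nu$. If $\mu<\eps^2$, take $v=0$ and use Lipschitz continuity together with $\|s\|\le\eps^2/4+\|s\|^2/\eps^2$.

For $w$ in the affine hull of the simplex, define
\[
V(w)=\max_{\lambda\in\Delta^{m-1}}\Big\{U(\lambda)-\frac4\nu\|\lambda-w\|^2\Big\}.
\]
Like $U$, this function never increases and decreases by at most $1$ in total. Take $w=\lambda_0-\nu v/8+e$ with $e\in\one^\perp$. Then
\[
-\frac4\nu\|\lambda-w\|^2=-\frac4\nu\|\lambda_0-w\|^2-\langle v,s\rangle+\frac{8\langle s,e\rangle-4\|s\|^2}{\nu}.
\]
Add this identity to \eqref{eq:semi}, and use $8\langle s,e\rangle-2\|s\|^2\le8\|e\|^2$. The function $V^+$ after the iteration satisfies
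\[
V^+(w)\le U(\lambda_0)-\frac4\nu\|\lambda_0-w\|^2-\frac{\eps^2}4+\frac{8\|e\|^2}{\nu}
\le V(w)-\frac{\eps^2}4+\frac{8\|e\|^2}{\nu}.
\]
Thus $V$ drops by at least $\eps^2/8$ on an $(m-1)$-dimensional ball of radius $\eps\sqrt\nu/8$. All these balls lie within distance $2$ of $\one/m$. Integrating over the ball of radius $2$ bounds the number of iterations by $8\eps^{-2}(16/(\eps\sqrt\nu))^{m-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sweep}}\label{app:sweep}

\begin{proof}
Fixing $\lambda_3,\dots,\lambda_m$ splits $\Lambda_H$ into $\binom{H+m-2}{m-2}$ lines. Traverse each line in order. At each preference, start from the better of $x_0$ and the preceding output on the line, and take prox-linear steps until (S) holds. By Lemma~\ref{lem:descent}(b), all iterates lie in $X_0$. A change of preference therefore raises the current value by at most $1/H$, and a line has at most $H$ changes. The total descent on a line is at most $2$, so it uses at most $4\eps^{-2}$ steps. Each step needs one new query.
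\end{proof}

\subsection{The Hard Instance}\label{app:instance}

A model on the simplex restricts to a model on $\Lambda_{\lceil H_\eps\rceil}$. We may therefore assume that $H$ is finite.

\paragraph{Constants and Scales} Fix $\alpha=1/12$, $\beta=10^{-3}$ and $\omega=\alpha/(16m^2)$. Three further constants $\eta_0,\gamma,c_1\in(0,1)$ are chosen in this order, each sufficiently small in terms of $m$ and its predecessors. The letters $c,C$ denote positive constants that depend only on $m$, and not on these three choices. Set $K=\max\{\gamma^{-2},2c_1^{-2}\}$ and
\[
h=K\max\{1/H,1/H_\eps\},\qquad\sigma=\sqrt{\mu+h},\qquad\rho=h/\sigma,\qquad\xi=\rho/\sigma .
\]
We choose $H_0$ and $\eps_0$ so that $h\le1$ is sufficiently small in terms of $m$. Then
\begin{equation}\label{eq:scales}
\xi\le1,\quad\mu\xi\le h,\quad\mu\xi^2\le\rho^2\le h,\quad
\min\{h,h^2/\mu\}\le2\rho^2,\quad1/H\le\gamma^2h,\quad\eps\le c_1\rho .
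\end{equation}
Only the last inequality needs comment. With $\nu=\mu+\eps^2$ we have $h\ge K\eps\sqrt\nu$. Since $\rho^2$ increases with $h$,
\[
\rho^2\ge\frac{K^2\eps^2\nu}{\mu+K\eps\sqrt\nu}\ge\frac{K^2\eps^2}{1+K}\ge\frac{\eps^2}{c_1^2}.
\]
Let
\[
J=\lceil\rho^{-2}\rceil,\qquad T=2\lfloor c_1^2\rho^2/\eps^2\rfloor .
\]
Then $T\ge2$ is even and $JT\ge c_1^2\eps^{-2}$.

\paragraph{Tested Preferences} Let $\Lambda^0=\{\lambda\in\Lambda_H:\|\lambda-\one/m\|_\infty\le\omega\}$. On this set, $\min_i\lambda_i\ge\frac12\max_i\lambda_i\ge\frac1{2m}$. Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, and call two preferences \emph{neighbors} if they differ by $(e_i-e_l)/H$.

The neighbor graph on $\Lambda^0$ is connected. To move towards a target, transfer mass from a coordinate that is too large to one that is too small; this never leaves $\Lambda^0$. A grid in the first $m-1$ coordinates provides
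\[
\lambda^1,\dots,\lambda^N\in\Lambda^0,\qquad N\ge c\,h^{1-m},\qquad
\|\lambda^k-\lambda^{k'}\|_\infty\ge100h\quad(k\ne k').
\]

\paragraph{Scalar Functions} Let $S(s)=\sin^2(\pi s/2)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Its derivative is Lipschitz, and $S'=\pi\sqrt{S(1-S)}$. Define
\[
a(s)=S(s/2),\quad b(s)=S(3-s),\quad\psi(q)=S(2q),\quad\bpsi=1-\psi,\quad\phi(q)=1-S(q/5).
\]
Thus $\psi(q)\le\frac12$ exactly when $q\le\frac14$, and $\psi(q)=1$ for $q\ge\frac12$. Also $-\phi'\ge c$ on $[\frac14,4]$.

\paragraph{Cells} For $u$ in the relative interior of $\Delta^{m-1}$, $\lambda\in\Lambda^0$ and $\ell\in[1,2]$, define $E(u,\lambda,\ell)\in\R^m$ by
\[
E_i(u,\lambda,\ell)=\alpha\lambda_i\big(\ell+\|u-e_i\|^2\big)-\mu\log(u_i/\lambda_i).
\]
Write $\osc E=\max_iE_i-\min_iE_i$, and let $\bar E$ be $E$ minus its mean. The $i$th coordinate of $E(u,\lambda,\ell)-E(u,\lambda',\ell)$ has the sign of $\lambda_i-\lambda_i'$. Its magnitude lies between $\alpha|\lambda_i-\lambda'_i|$ and $C|\lambda_i-\lambda_i'|$. The coordinates of $\lambda-\lambda'$ sum to zero, so
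\begin{equation}\label{eq:Elip}
\alpha\|\lambda-\lambda'\|_\infty\le\osc\big(E(u,\lambda,\ell)-E(u,\lambda',\ell)\big)\le C\|\lambda-\lambda'\|_\infty .
\end{equation}
On the hyperplane $\sum_iu_i=1$, fix a smooth cutoff $\zeta$ with values in $[0,1]$. It equals $1$ where $\min_iu_i\ge\frac1{8m}$ and vanishes where $\min_iu_i\le\frac1{16m}$. For $1\le j\le J$ and $1\le k\le N$, put
\[
\ell_j=2-\gamma\rho^2\beta j\in[1,2],\qquad
\chi_{j,k}(u)=\zeta(u)\,S\big(2-\|\bar E(u,\lambda^k,\ell_j)\|^2/h^2\big),
\]
with $\chi_{j,k}=0$ where $\zeta=0$. On the support of $\chi_{j,k}$ we have $\osc E(u,\lambda^k,\ell_j)\le2h$. Since $100\alpha>4$, \eqref{eq:Elip} shows that for each $j$ these supports are pairwise disjoint.

\paragraph{Variables and Hidden Data} Write the decision variable as
\[
x=\rho\,\big(t,\ \theta,\ z,\ y/\sqrt T\big),\qquad u=\one/m+ht .
\]
Here $t\in\one^\perp\cong\R^{m-1}$ and $\theta\in\R$. The vector $z$ consists of blocks $z_j\in\R^M$, and $y$ consists of blocks $y_{j,k,r}\in\R^M$, for $j\le J$, $k\le N$ and $r\le T$. The integer $M$ is chosen in Appendix~\ref{app:info}, and no constant depends on it.

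Each block has a \emph{key}, denoted $v_j$ or $v_{j,k,r}$, drawn uniformly from the standard basis of $\R^M$. Each $j$ has a \emph{hole} $k_j$, drawn uniformly from $\{1,\dots,N\}$. All draws are independent. Put
\[
q_j=\|z_j-v_j\|,\qquad q_{j,k,r}=\|y_{j,k,r}-v_{j,k,r}\|.
\]
We use the conventions $\bpsi(q_0)=\bpsi(q_{j,k,0})=1$ and $\bpsi(q_{J+1})=0$.

\paragraph{Objectives} With $\Pi(w)=(\|w\|-2)_+^2$, define
\begin{align*}
R_j&=\sum_{k=1}^N\chi_{j,k}(u)\Bigg[\frac1{2T}\sum_{r=1}^T\bpsi(q_{j,k,r-1})\phi(q_{j,k,r})
+\mathbb{I}\{k=k_j\}\,\frac{\phi(q_j)}T\sum_{r>T/2}\bpsi(q_{j,k,r})\Bigg],\\
B_j&=1-\tfrac14\bpsi(q_{j+1})\phi(q_j)-\tfrac14b(\theta-j)\bpsi(q_{j-1})R_j,\\
W&=\sum_{j=1}^Ja(\theta-j)\,\psi(q_j)\,B_j,\\
P&=-\beta\theta+(\theta-J-1)_+^2+W+\sum_j\Pi(z_j)+\frac1T\sum_{j,k,r}\Pi(y_{j,k,r}).
\end{align*}
Note that $R_j\in[0,1]$ and $B_j\in[\frac12,1]$. The objectives are
\begin{equation}\label{eq:inst}
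f_i(x)=\alpha\big(\ell(x)+\|u-e_i\|^2\big),\qquad\ell(x)=2+\gamma\rho^2P .
\end{equation}

The terms have the following roles. The slope $-\beta\theta$ pushes $\theta$ forward, and the $j$th term of $W$ stops it just after $j$ unless $z_j$ is near its key. The first sum in $R_j$ is the private chain of a cell. The second sum discloses $v_j$ once half of the chain in the hole has been traversed. The term with $q_{j+1}$ in $B_j$ lets a later key restore the earlier ones. This rules out stationary points at which old keys have been dropped.

\begin{lemma}[Validity]\label{lem:valid}
As a function of $x/\rho$, $P$ has a $C$-Lipschitz gradient, and $\|\nabla_tP\|\le C$. The objectives \eqref{eq:inst} satisfy Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
All the functions involved have locally Lipschitz gradients, so it suffices to bound second derivatives almost everywhere.

As functions of a block, $\psi(q)$ and $\phi(q)$ have bounded first and second derivatives, because $\psi'$ and $\phi'$ are bounded, Lipschitz and zero at $0$. The same bounds hold for $\chi_{j,k}$ as a function of $t$. Indeed, on its support $\bar E/h$ is bounded and has bounded first and second derivatives in $t$.

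Each average in $R_j$ has terms that involve at most two consecutive blocks. With respect to $y/\sqrt T$, each of its $T$ block gradients has norm at most $C/\sqrt T$, and its Hessian is block tridiagonal with bounded blocks. Its gradient and Hessian are therefore bounded. Since the cells have disjoint supports, each term of $W$ has bounded gradient and Hessian.

Each block occurs in at most three terms of $W$. The $j$th term depends locally on $(t,\theta)$ only if $0\le\theta-j\le3$, which holds for at most four indices. Summing the Hessian quadratic forms, and likewise the $t$-gradients, gives the stated bounds for $W$. The remaining terms of $P$ do not involve $t$ and have Hessian at most $2$.

Consequently $f_i$ is $\alpha(2\sigma^2+C\gamma)$-smooth, and this constant is at most $1$. Since $P\ge-\beta(J+2)$, we have $\ell\ge1$. At $x_0$ we have $P=0$ and $f_l(x_0)\le3\alpha$. If $f_l(x)\le f_l(x_0)$, then $\ell(x)\le3$ and $\|u-e_l\|^2\le2$. Hence $\|u-e_i\|^2\le8$ and $f_i(x)\le11\alpha\le1$ for every $i$.
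\end{proof}

\subsection{Stationary Points of the Hard Instance}\label{app:stat}

Call a point \emph{final} if $q_J\le\frac14$.

\begin{lemma}[Sheets and Holes]\label{lem:sheets}
Suppose that $x$ is not final, and that the gradient of $P$ with respect to $(\theta,z,y/\sqrt T)$ has norm at most $\eta=\eta_0/\sqrt T$. Then there is $j\in\{1,\dots,J\}$ such that
\[
|P+\beta j|\le\beta/10\qquad\text{and}\qquad\chi_{j,k_j}(u)\ne1 .
\]
\end{lemma}

We call this $j$ the \emph{sheet} of $x$.

\begin{proof}
\textbf{1. Forces do not cancel.} Every factor in $W$ is nonnegative and nondecreasing in every distance $q$. So each product-rule contribution to $\partial W/\partial q$ is nonnegative. If a block $w$ with key $v$ has $\|w\|\ge2$, then
\[
\Big\langle\frac w{\|w\|},\frac{w-v}{\|w-v\|}\Big\rangle\ge\frac{\|w\|-1}{\|w\|+1}\ge\frac13 .
\]
Taking the component of each block gradient along $w-v$ gives
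\begin{equation}\label{eq:force}
\|\nabla_{z_j}P\|\ge\frac{\partial W}{\partial q_j}+\frac{\|\nabla\Pi(z_j)\|}3,\qquad
\|\nabla_{y_{j,k,r}}P\|\ge\frac{\partial W}{\partial q_{j,k,r}}+\frac{\|\nabla\Pi(y_{j,k,r})\|}{3T}.
\end{equation}
(If $w=v$, the right sides vanish.) The hypothesis implies
\[
\sum_j\|\nabla_{z_j}P\|^2+T\sum_{j,k,r}\|\nabla_{y_{j,k,r}}P\|^2\le\eta^2 .
\]
Since $\Pi=\|\nabla\Pi\|^2/4$, the $\Pi$-terms of $P$ sum to at most $\frac94\eta^2$. Every block has $\|\nabla\Pi\|\le3\eta_0$, hence norm at most $3$, so every distance $q$ is at most $4$. Moreover,
\begin{equation}\label{eq:small}
\frac{\partial W}{\partial q_j}\le\eta_0,\qquad\frac{\partial W}{\partial q_{j,k,r}}\le\frac{\eta_0}T .
\end{equation}

\textbf{2. All earlier keys are held.} We have
\begin{equation}\label{eq:theta}
\partial_\theta P=-\beta+2(\theta-J-1)_+
+\sum_{i=1}^J\psi(q_i)\big[a'(\theta-i)B_i+a(\theta-i)\partial_\theta B_i\big].
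\end{equation}
Here $0\le\partial_\theta B_i\le C$, and $\partial_\theta B_i=0$ for $\theta-i\le2$. Every term after $-\beta$ is nonnegative, and so is at most $\beta+\eta\le2\beta$. In particular, $\theta<J+\frac32$.

Let $j_0=\lfloor\theta-\frac12\rfloor\le J$. We claim that
\begin{equation}\label{eq:prefix}
\psi(q_i)\le\tfrac12\quad(1\le i\le j_0),\qquad\sum_{1\le i\le j_0}\psi(q_i)\le C\eta^2 .
\end{equation}
Assume $j_0\ge1$, since otherwise there is nothing to prove. As $\theta-j_0\in[\frac12,\frac32)$, we have $a'(\theta-j_0)>\frac12$, and $a(\theta-i)>\frac17$ for all $i\le j_0$. Equation \eqref{eq:theta} then gives $\psi(q_{j_0})\le8\beta\le\frac12$.

Now let $i<j_0$ and suppose that $\psi(q_{i+1})\le\frac12$. If $\psi(q_i)>\frac12$, then $q_i\in[\frac14,4]$ and
\[
\frac{\partial W}{\partial q_i}\ge\tfrac14a(\theta-i)\psi(q_i)\bpsi(q_{i+1})|\phi'(q_i)|\ge c .
\]
This contradicts \eqref{eq:small}. Backward induction proves the first part of \eqref{eq:prefix}. For these indices,
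\[
\|\nabla_{z_i}P\|\ge a(\theta-i)\psi'(q_i)B_i\ge c\sqrt{\psi(q_i)} .
\]
Squaring and summing proves the second part.

\textbf{3. The value lies on a sheet.} Since $x$ is not final, $j_0<J$. Put $j=j_0+1\le J$ and $s=\theta-j\in[-\frac12,\frac12)$. In \eqref{eq:theta}, the term $2(\theta-J-1)_+$ and all terms with $i>j$ vanish. The terms with $i<j$ sum to at most $C\eta^2$. For small $\eta_0$ it follows that $j\ge1$ and
\begin{equation}\label{eq:balance}
\beta/2\le a'(s)\psi(q_j)B_j\le2\beta .
\end{equation}
Hence $s>0$ and $\psi(q_j)\ge\beta/2$. Since $(a')^2\le\frac{\pi^2}4a$, we also get $a(s)\ge\beta^2/10$.

If $\psi(q_j)\le\frac12$, then $\partial W/\partial q_j\ge a(s)\psi'(q_j)B_j\ge c$, contrary to \eqref{eq:small}. So $\psi(q_j)>\frac12$, and \eqref{eq:balance} gives $\frac\pi4s\le a'(s)\le8\beta$. Therefore $s\le11\beta$ and $a(s)\le(\pi s/4)^2\le64\beta^2$. Together with Step 1 and \eqref{eq:prefix}, this gives
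\[
-11\beta^2\le P+\beta j\le64\beta^2+C\eta^2 .
\]
The first assertion follows because $\beta=10^{-3}$ and $\eta_0$ is small.

\textbf{4. The hole is not stationary.} Suppose that $\chi_{j,k}(u)=1$ for $k=k_j$. The coefficient of $-R_j$ in $W$ is
\[
\tfrac14a(s)\psi(q_j)b(s)\bpsi(q_{j-1})\ge\beta^2/160 .
\]
If $\bpsi(q_{j,k,r-1})\ge\frac12$ and $q_{j,k,r}\ge\frac14$, then $\partial W/\partial q_{j,k,r}\ge c/T$, contrary to \eqref{eq:small}. By induction on $r$, we get $\bpsi(q_{j,k,r})\ge\frac12$ for all $r$. The second sum in $R_j$ now gives $\partial W/\partial q_j\ge c|\phi'(q_j)|$. Since $q_j\in[\frac14,4]$, this again contradicts \eqref{eq:small}.
\end{proof}

\begin{lemma}[Location]\label{lem:loc}
Let $x$ be $\eps$-stationary for $\lambda\in\Lambda^0$ and not final. Then $x$ has a sheet $j$, $\min_iu_i\ge\frac1{8m}$, and
\begin{equation}\label{eq:res}
\osc E(u,\lambda,\ell(x))\le C(\gamma\mu\xi+\gamma^2h).
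\end{equation}
Moreover, $\lambda\ne\lambda^{k_j}$.
\end{lemma}

\begin{proof}
Take $d$ and $p$ from \eqref{eq:kkt}. Put $\tau=\sum_i\lambda_ip_i\ge\frac1{2m}$ and $w=\lambda\circ p/\tau\in\Delta^{m-1}$. Let $\nabla'P$ be the gradient in $(\theta,z,y/\sqrt T)$. Differentiating \eqref{eq:inst} gives
\[
-d=\tau\alpha\big(2\sigma(u-w)+\gamma\rho\nabla_tP,\ \ \gamma\rho\nabla'P\big).
\]
The second component shows that
\[
\|\nabla'P\|\le\frac{2m\eps}{\alpha\gamma\rho}\le\frac{2\sqrt2\,mc_1}{\alpha\gamma\sqrt T}\le\frac{\eta_0}{\sqrt T}.
\]
So Lemma~\ref{lem:sheets} applies, and in particular $\ell(x)\in[1,2]$. The first component, Lemma~\ref{lem:valid} and $\eps\le c_1\rho\le\gamma\rho$ give
\begin{equation}\label{eq:uw}
\|u-w\|\le C\gamma\xi\le C\gamma .
\end{equation}
It follows that $f_i(x)\le1$ and $\|\nabla f_i(x)\|\le C\sigma$. The vector $\delta=\lambda\circ(\nabla f(x)d)$ therefore satisfies
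\[
\|\delta\|_\infty\le C\sigma\eps\le Cc_1h\le\gamma^2h .
\]

We next show that all weights are bounded below. Let $i$ maximize $p_i$, so that $w_i\ge\frac1{2m}$. Suppose that $w_l\le\frac1{4m}$ for some $l$. By \eqref{eq:uw}, $u_i-u_l\ge\frac1{8m}$, and so $f_l-f_i=2\alpha(u_i-u_l)\ge\frac\alpha{4m}$. Hence
\[
\lambda_lf_l-\lambda_if_i\ge\frac\alpha{4m^2}-2\omega=\frac\alpha{8m^2}>2\|\delta\|_\infty .
\]
Now $p\in\partial\smax_\mu(\lambda\circ f+\delta)$. The last display forces $p_l>p_i$ if $\mu>0$, and $p_i=0$ if $\mu=0$. Both are impossible. Thus every $w_l>\frac1{4m}$, and every $u_l\ge\frac1{8m}$.

All the $p_i$ are now known to be positive. So $\lambda_if_i+\delta_i-\mu\log p_i$ does not depend on $i$, whether $\mu>0$ or $\mu=0$. Since $p_i=\tau w_i/\lambda_i$,
\[
E_i(u,\lambda,\ell(x))=\text{const}-\delta_i+\mu\log(w_i/u_i).
\]
Together with \eqref{eq:uw}, this proves \eqref{eq:res}.

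Finally, $|\ell(x)-\ell_j|\le\gamma\rho^2\le\gamma h$ and $\mu\xi\le h$. Hence $\|\bar E(u,\lambda,\ell_j)\|\le C\gamma h\le h$. If $\lambda=\lambda^{k_j}$, this gives $\chi_{j,k_j}(u)=1$, contrary to Lemma~\ref{lem:sheets}.
\end{proof}

\begin{lemma}[Different Sheets Conflict]\label{lem:conflict}
Let $\lambda,\lambda'\in\Lambda^0$ be neighbors. Let $x,x'$ be non-final points that are $\eps$-stationary for $\lambda,\lambda'$ respectively, with sheets $j<j'$. Then $g(x'|\lambda)<g(x|\lambda)-\eps^2$. If $\mu\le\gamma^2h$, then $x'$ also strictly dominates $x$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(x)$ and $\ell'=\ell(x')$, and let $u'$ be the $u$-coordinate of $x'$. By Lemma~\ref{lem:sheets}, $\ell-\ell'\ge\frac45\beta\gamma\rho^2$. Define
\[
Y_i(u,\ell)=\alpha\lambda_i(\ell+\|u-e_i\|^2),\qquad
\Phi(\ell)=\min_{u:\ \sum_iu_i=1}\smax_\mu\big(Y(u,\ell)\big).
\]
Since $\lambda_i\ge\frac1{2m}$,
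\begin{equation}\label{eq:high}
g(x|\lambda)\ge\Phi(\ell)\ge\Phi(\ell')+c\gamma\rho^2 .
\end{equation}

We show that $g(x'|\lambda)$ is much closer to $\Phi(\ell')$. Let $p\in\Delta^{m-1}$ have $p_i\propto u'_i/\lambda_i$, and let $\mathcal H(p)=-\sum_ip_i\log p_i$. For every $Y$ we have $\smax_\mu(Y)\ge\langle p,Y\rangle+\mu\mathcal H(p)$. The function $u\mapsto\langle p,Y(u,\ell')\rangle$ is a positive multiple of $\ell'+\sum_iu_i'\|u-e_i\|^2$, so it is minimized at $u'$. Therefore
\[
\Phi(\ell')\ge\langle p,Y(u',\ell')\rangle+\mu\mathcal H(p).
\]
Put $E=E(u',\lambda,\ell')$. Then $Y_i(u',\ell')=E_i+\mu\log p_i+\text{const}$, and so
\begin{equation}\label{eq:gap}
g(x'|\lambda)-\Phi(\ell')\le\mu\log\sum_ip_ie^{E_i/\mu}-\langle p,E\rangle
\le\min\Big\{\osc E,\ \frac{(\osc E)^2}{8\mu}\Big\}.
\end{equation}
The last step uses Hoeffding's lemma. For $\mu=0$, the middle expression is $\max_iE_i-\langle p,E\rangle$ and the bound is $\osc E$.

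Apply \eqref{eq:res} to $(x',\lambda')$, and then use \eqref{eq:Elip} and $1/H\le\gamma^2h$. This gives $\osc E\le C\max\{\gamma\mu\xi,\gamma^2h\}$. If the first entry is the larger one, \eqref{eq:gap} is at most $C\gamma^2\mu\xi^2$. Otherwise it is at most $C\gamma^2\min\{h,h^2/\mu\}$. By \eqref{eq:scales}, both are at most $C\gamma^2\rho^2$. For small $\gamma$, comparison with \eqref{eq:high} yields
\begin{equation}\label{eq:beat}
g(x'|\lambda)\le g(x|\lambda)-c\gamma\rho^2 .
\end{equation}
The first assertion follows from $\eps^2\le c_1^2\rho^2$, since $c_1$ is chosen after $\gamma$.

Now suppose that $\mu\le\gamma^2h$. The logarithms in $E(u,\lambda,\ell)$ are bounded, so \eqref{eq:res} gives $\osc(\lambda\circ f(x))\le C\gamma^2h$. Also $g(x|\lambda)\le\max_i\lambda_if_i(x)+\mu\log m$ and $\rho^2\ge h/2$. For every $i$, \eqref{eq:beat} and the smallness of $\gamma$ now give
\[
\lambda_if_i(x')\le g(x'|\lambda)\le g(x|\lambda)-c\gamma h<g(x|\lambda)-C\gamma^2h\le\lambda_if_i(x).\qedhere
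\]
\end{proof}

\begin{lemma}[Every Model Reaches the End]\label{lem:final}
Every $\eps$-model on $\Lambda_H$ has a final output $x(\lambda)$ with $\lambda\in\Lambda^0$. If $\mu\le\gamma^2h$, the same holds for every map that satisfies (S) and in which no output strictly dominates another.
\end{lemma}

\begin{proof}
Otherwise every $\lambda\in\Lambda^0$ is assigned a sheet. By Lemma~\ref{lem:conflict}, neighbors have the same sheet. By connectivity, all of $\Lambda^0$ has one sheet $j$. Taking $\lambda=\lambda^{k_j}$ contradicts Lemma~\ref{lem:loc}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:nd}}\label{app:info}

\begin{lemma}[Finding the Last Key]\label{lem:info}
Let $Q\le JNT/20$ and $M=12(Q+|\Lambda^0|)J(NT+1)$. Suppose that an algorithm makes at most $Q$ queries and then outputs $|\Lambda^0|$ points. The probability that one of them is final is less than $2/3$. The probability is over the hidden data and the randomness of the algorithm.
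\end{lemma}

\begin{proof}
Condition on the randomness of the algorithm. We run it against a simulated oracle that discloses the hidden data gradually.

\textbf{1. The simulated oracle.} The oracle keeps a current index $j^*$, initially $1$, and counters $n_1,\dots,n_N$, initially $0$. All data with first index $j<j^*$ have been disclosed, as have the keys $v_{j^*,k,r}$ with $r\le n_k$. While $j^*\le J$, a query is handled as follows.
\begin{enumerate}
\item[(i)] Form $\hat P$ from $P$ by replacing $\psi(q)$ with $1$ and $\bpsi(q)$ with $0$ for every key not yet disclosed.
\item[(ii)] At most one $k$ has $u$ in the support of $\chi_{j^*,k}$. If there is one and $n_k<T$, disclose $v_{j^*,k,n_k+1}$ and increase $n_k$ by one.
\item[(iii)] Answer with the value and Jacobian of \eqref{eq:inst}, using $\hat P$ in place of $P$.
\item[(iv)] If $n_k$ has just reached $T/2$, \emph{test} the cell $k$ by disclosing whether $k=k_{j^*}$. If it is, disclose all data with first index $j^*$, increase $j^*$ by one, and reset the counters.
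\end{enumerate}
Once $j^*>J$, everything has been disclosed and the oracle answers truthfully.

The answer in (iii) depends only on disclosed data. To check this, consider the terms of $W$ after the replacement in (i).
\begin{itemize}
\item A term with $j>j^*$ reduces to $a(\theta-j)$.
\item A term with $j<j^*$ involves only disclosed data, since $\bpsi(q_{j^*})$ has been replaced by $0$.
\item In the term $j^*$, the factor $\bpsi(q_{j^*+1})$ is $0$, and only the cell $k$ contributes near the query. The first sum in $R_{j^*}$ involves only the previously disclosed keys and the key disclosed in (ii). The second sum vanishes unless $n_k>T/2$ before the query. In that case $k$ has been tested and is known not to be the hole.
\end{itemize}

\textbf{2. Guessing is unlikely.} Call a query or an output \emph{lucky} if one of its blocks is at distance less than $\frac12$ from its own key while that key is still undisclosed. At a query that is not lucky, each replaced factor has the same value and gradient as its replacement. The real and simulated runs therefore agree until the first lucky query.

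In the simulated run, conditionally on the history, each undisclosed key is uniform. A block is within distance $\frac12$ of at most one standard basis vector. There are $J(NT+1)$ keys and at most $Q+|\Lambda^0|$ queries and outputs. By the choice of $M$, the probability that any of them is lucky is at most $1/12$.

\textbf{3. Finding all holes is slow.} After the algorithm stops, complete the process by testing untested cells in a fixed order until all holes are found. Let $X_j$ be the number of cells tested while $j$ is current, including the hole. When $j$ becomes current, $k_j$ is uniform. Until the hole is tested, the order of the tests does not depend on $k_j$. So $X_j$ is uniform on $\{1,\dots,N\}$.

Each test made during the run uses $T/2$ queries, and no query is counted for two tests. If $v_J$ is disclosed during the run, then $\sum_jX_j\le2Q/T\le JN/10$. The nonnegative variable $\sum_j(N-X_j)$ has mean at most $JN/2$. By Markov's inequality, it is at least $9JN/10$ with probability at most $5/9$.

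If $v_J$ is not disclosed and nothing is lucky, then the two runs agree and no output is final. The probability of a final output in the real run is thus at most $5/9+1/12<2/3$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:nd}]
By Lemma~\ref{lem:valid}, every choice of hidden data gives an instance of Assumption~\ref{ass}. The extra hypothesis of Theorem~\ref{thm:nd} implies $\mu\le\gamma^2h$, because $h\ge\gamma^{-2}\max\{1/H,\eps^2\}$.

For either theorem, Lemma~\ref{lem:final} shows that a successful algorithm outputs a final point for some $\lambda\in\Lambda^0$. By Lemma~\ref{lem:info}, an algorithm with at most $JNT/20$ queries does so with probability less than $2/3$ on average over the instances. Its success probability is therefore less than $2/3$ on at least one instance. Finally,
\[
\frac{JNT}{20}\ge c\,c_1^2\,\eps^{-2}h^{1-m}
=c\,c_1^2K^{1-m}\,\eps^{-2}\min\{H,H_\eps\}^{m-1},
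\]
and $c_1$ and $K$ depend only on $m$.
\end{proof}

\end{document}
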